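\documentclass{scrartcl}
\usepackage{amssymb,amsmath}
\usepackage[left=2.5cm,right=2.5cm,top=1.5cm,bottom=1.5cm,includeheadfoot]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\numberwithin{equation}{section}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\addtokomafont{disposition}{\rmfamily}

\begin{document}

\title{Nonlinear Cone Separation with Seminorms from a Prescribed Banach Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\begin{abstract}
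A function $x^*+\alpha\psi$ of Bishop-Phelps type can separate a convex cone from a nonconvex one, provided that the seminorm $\psi$ suits the two cones. We determine the Banach spaces $Y$ for which it is always enough to take $\psi=\|T\cdot\|$ with a linear map $T$ into $Y$. This is the case if and only if every finite-dimensional convex body is, up to a factor $1+\varepsilon$, an affine section of the unit ball of $Y$, and if and only if the order unit norms of the cone $\{(t,y)\mid \|y\|\le t\}$ are not uniformly superreflexive. In particular, every nonreflexive Banach space has these properties, whatever its norm. The assertion on sections extends to all bounded, closed, convex sets that are not weakly compact, and it leads to a characterization of superreflexivity. In contrast, the spaces $L_p$, $1<p<\infty$, and all superreflexive Banach lattices after renorming, already fail for an orthant and three rays in $\R^3$.
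\end{abstract}

\begin{flushleft}
\textbf{Mathematics subject classifications (MSC 2020):} 46A22, 46B07, 46B10, 52A21, 90C48
\end{flushleft}

\section{Introduction}

Scalarization in nonconvex vector optimization rests on the separation of two cones by a conical surface. Kasimbeyli \cite{Kas} proposed to describe this surface by the sum of a linear function and a multiple of the norm. G\"unther, Khazayel and Tammer \cite{GKT} allowed an arbitrary seminorm $\psi$ in place of the norm. For cones $K$ and $A$ in a real locally convex space $E$, they look for $x^*\in E^*$ and $\alpha> 0$ with
\begin{equation}\label{sep}
x^*(a)+\alpha\psi(a)>0>x^*(k)+\alpha\psi(k)\quad\text{for all } a\in A\setminus\{0\},\ k\in -K\setminus\{0\}.
\end{equation}
Under a compactness assumption, they obtain \eqref{sep} in \cite[Th.~5.9]{GKT} from the condition
\begin{equation}\label{hull}
\cl\conv(B_A\cup\{0\})\cap\cl\conv(-B_K)=\emptyset,
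\end{equation}
where $B_A$ and $B_K$ consist of the points of $A$ and $K$ at which $\psi=1$.

Conditions of this kind were refined in normed spaces by the same authors \cite{GKT2} and by Garc\'ia-Casta\~no et al.\ \cite{GGMT}, and they were applied to scalarization in \cite{GKST}. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} recently characterized the norms that have arbitrarily narrow Bishop-Phelps cones around each ray, and they separate by finite unions of such cones. In these results on Bishop-Phelps cones, $\psi$ is given in advance. At the other extreme, Petschke \cite{Pet} showed that a convex cone with a closed bounded base is a Bishop-Phelps cone for an equivalent norm, which is constructed from the cone itself.

There is a natural position between these two. One keeps a single norm, that of a Banach space $Y$, and one is free to compose it with a linear map $T:E\to Y$. This raises the following question.
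\begin{quote}
\emph{For which Banach spaces $Y$ do the seminorms $\psi=\|T\cdot\|$ suffice to achieve \eqref{sep} for all closed cones $K,A\subseteq\R^n$ with $K$ convex and pointed and $A\cap(-K)=\{0\}$?}
\end{quote}
We call such spaces \emph{universal}. Approximation by polytopes shows that $\ell_\infty$ and $\ell_1$ are universal (for separation with the $\ell_1$-norm, compare Gasimov and Ozturk \cite{GO}). One might therefore expect that a universal space has to contain almost isometric copies of all the spaces $\ell_1^m$. The answer is different, and it is connected with reflexivity.
\begin{itemize}
\item[(i)] $Y$ is universal if and only if every convex body is almost an affine section of its unit ball, and if and only if the order unit norms of the cone $\{(t,y)\mid\|y\|\le t\}$ are not uniformly superreflexive. For every other space, the distance between the $m$-cube and the sections of the ball grows at least like a power of $m$ (Theorem \ref{th:char}).
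\item[(ii)] A universal space yields \eqref{sep} and \eqref{hull} in all locally convex spaces, under conditions on the cones that are also necessary, if $A$ has a weakly compact generating set not containing $0$ (Theorem \ref{th:sep}).
\item[(iii)] \textbf{Every nonreflexive Banach space is universal.} More precisely, $Y$ is not superreflexive if and only if the unit ball of each equivalent norm has sections of diameter almost $2$ that are arbitrarily close to any given convex body (Theorem \ref{th:super}). Every convex body is also almost a section of every bounded, closed, convex set that is not weakly compact (Theorem \ref{th:wc}).
\item[(iv)] A Banach lattice is universal under all equivalent norms exactly when it is not superreflexive. Infinite-dimensional $L_p$-spaces and the Schatten classes $S_p$ are universal exactly when $p\in\{1,\infty\}$ (Theorem \ref{th:lattice} and Corollary \ref{cor:Lp}).
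\end{itemize}
For instance, (iii) applies to the nonreflexive space of James \cite{James74} whose unit ball has no \emph{central} section close to the three-dimensional octahedron.

Several ideas in the proofs have a history. Almost flat simplices near the unit sphere of a nonreflexive space go back to James \cite{James64} and to Milman and Milman \cite{MM}. We use them in the form of Theorem \ref{th:James}. A simplex inside the ball bounds a section only from within, and our task is to find a matching bound from outside. It comes from rescaling a triangular matrix by diagonal matrices, a device familiar from Benz\'ecri's work \cite{Benz} on projective limits of convex bodies. The matrix in question is a slack matrix in the sense of Gouveia, Parrilo and Thomas \cite{GPT}. The alternative in (i) is modelled on the one of Maurey and Pisier \cite{MP} for central sections, and uses the blocking argument of \cite{James64}. The inequality behind (iv) is motivated by Benoist's relation \cite{Ben} between hyperbolicity of a finite-dimensional convex body and the absence of triangular limits. To our knowledge, neither the question nor the assertions (i)--(iv) have appeared before.

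Section 2 fixes the notation and recalls the facts on reflexivity that we need. Section 3 introduces the finite configurations on which all proofs are based, and Section 4 gives an obstruction to their existence. The main results are proved in Section 5. Section 6 records what remains undecided.

\section{Preliminaries}

\subsection{Cones, Seminorms and Sections}

All spaces are real. By $E$ we denote a locally convex space with topological dual $E^*$, and by $Y\neq\{0\}$ a Banach space with closed unit ball $U_Y$. The unit vectors of $\R^m$ are $e_1,\dots,e_m$. A cone is a nonempty set $K$ with $\R_+\cdot K=K$. It is nontrivial if it differs from $\{0\}$ and $E$. We write
$$K^+:=\{x^*\in E^*\mid x^*\ge0\text{ on }K\},\qquad K^\#:=\{x^*\in E^*\mid x^*>0\text{ on }K\setminus\{0\}\}.$$
If a seminorm $\psi$ is positive on $K\setminus\{0\}$, then $B_K:=\{k\in K\mid\psi(k)=1\}$ is called a normlike-base of $K$, as in \cite{GKT}.

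\begin{definition}
A \emph{$Y$-seminorm} on $E$ is a function $\psi=\|T\cdot\|$ with a continuous linear map $T:E\to Y$. The cones $-K$ and $A$ are \emph{$Y$-separated} if \eqref{sep} holds for some $Y$-seminorm $\psi$, some $x^*\in E^*$ and some $\alpha>0$. The space $Y$ is \emph{universal} if $-K$ and $A$ are $Y$-separated whenever $n\in\mathbb N$, $K,A\subseteq\R^n$ are nontrivial closed cones, $K$ is convex and pointed, and $A\cap(-K)=\{0\}$.
\end{definition}

A \emph{convex body} is a compact convex set $Q\subseteq\R^n$, $n\ge1$, with $0\in\inte Q$.

\begin{definition}
Let $D\subseteq Y$ be convex, $Q\subseteq \R^n$ a convex body, and $\varepsilon>0$. A \emph{$(Q,\varepsilon)$-section} of $D$ is an affine map $\Phi:\R^n\to Y$ with
$$Q\subseteq\Phi^{-1}(D)\subseteq(1+\varepsilon)Q.$$
\end{definition}

Such a map is injective, because $\Phi^{-1}(D)$ is nonempty and bounded. Thus $D\cap\Phi(\R^n)$ is an affine copy of a set between $Q$ and $(1+\varepsilon)Q$.

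\subsection{Order Unit Norms}

Put $Z:=\R\times Y$. To a nonempty, bounded, closed, convex set $D\subseteq Y$ we attach the convex cone $P_D:=\R_+\cdot(\{1\}\times D)$ in $Z$. The elements $\ell\in P_D^+$ correspond to the continuous affine functions $\ell(1,\cdot)$ that are nonnegative on $D$. For $D=U_Y$ we obtain
$$P:=\{(t,y)\in Z\mid\|y\|\le t\},\qquad P^+=\{(s,y^*)\in\R\times Y^*\mid\|y^*\|\le s\}.$$
Each $v\in\inte P$ defines the \emph{order unit norm}
$$\psi_v(z):=\inf\{s>0\mid sv+z\in P,\ sv-z\in P\}\quad (z\in Z).$$
This is the symmetrization $\psi_{\max}$ from \cite[Lem.~2.16]{GKT} of the Gerstewitz function of $P$ in the direction $v$. Since $P$ is closed, $\psi_v(z)\le1$ holds if and only if $v\pm z\in P$. Every nonzero $\ell\in P^+$ is positive at $v$, so the bipolar theorem gives
\begin{equation}\label{states}
\psi_v(z)=\sup_{\ell\in\Sigma_v}|\ell(z)|,\qquad\text{where }\Sigma_v:=\{\ell\in P^+\mid\ell(v)=1\}.
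\end{equation}
We call the order unit norms of $P$ \emph{uniformly superreflexive} if, for every sequence $(v_m)$ in $\inte P$, every ultraproduct of the spaces $(Z,\psi_{v_m})$ along a free ultrafilter is reflexive.

\subsection{Reflexivity and Superreflexivity}

Elements $z_1,\dots,z_n$ of the closed unit ball of a normed space form an \emph{$(n,\varepsilon)$-James tuple} if
$$\Big\|\sum_{i\le k}z_i-\sum_{i>k}z_i\Big\|>n-\varepsilon\quad\text{for }k=1,\dots,n-1.$$

\begin{theorem}[James \cite{James64}, Sch\"affer and Sundaresan \cite{SS}]\label{th:James}
A nonreflexive Banach space contains an $(n,\varepsilon)$-James tuple for every $n\ge2$ and every $\varepsilon>0$.
\end{theorem}

A Banach space is superreflexive if all its ultrapowers are reflexive. This property is invariant under isomorphisms, and it holds for $Y$ if and only if it holds for $Y^*$. By Enflo's theorem \cite{Enflo}, a superreflexive space has an equivalent uniformly convex norm. These facts and Theorem \ref{th:James} can be found in \cite[Ch.~11]{Pisier}.

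\begin{remark}\label{rem:James}
A James tuple is defined by finitely many strict inequalities for points of the unit ball. Hence the tuples of Theorem \ref{th:James} can be chosen in any dense subspace. If the space is an ultraproduct, then for given $n$ and $\varepsilon$ one of the factors contains such a tuple. In particular, the conclusion of Theorem \ref{th:James} holds in every space that is not superreflexive.
\end{remark}

\section{Almost Biorthogonal Systems in a Cone and its Dual Cone}

In this section, $D\subseteq Y$ is nonempty, bounded, closed and convex.

\begin{definition}
An \emph{$(m,\delta)$-system} for $D$ consists of $p_1,\dots,p_m\in P_D$ and $\ell_1,\dots,\ell_m\in P_D^+$ with
$$\ell_i(p_i)=1\quad\text{for all } i,\qquad \ell_j(p_i)\le\delta\quad\text{for all }i\ne j.$$
Writing $p_i=t_i(1,x_i)$ with $t_i>0$ and $x_i\in D$, we call $x_1,\dots,x_m$ the \emph{points} of the system.
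\end{definition}

\begin{remark}\label{rem:dim}
All numbers $\ell_j(p_i)$ are nonnegative. If $\delta<1/m$, they form a diagonally dominant, hence invertible, matrix, and so $\dim Y\ge m-1$.
\end{remark}

Systems arise from the separation of an orthant from finitely many rays. For $m\ge2$ and $\delta>0$, define
$$A_{m,\delta}:=\bigcup_{j=1}^m\R_+a_j\subseteq\R^m,\qquad a_j:=\delta e_j-\sum_{i\ne j}e_i.$$
This is a closed cone with $A_{m,\delta}\cap(-\R^m_+)=\{0\}$.

\begin{lemma}\label{lem:test}
If $-\R^m_+$ and $A_{m,\delta}$ are $Y$-separated, then $U_Y$ has an $(m,\delta)$-system.
\end{lemma}

\begin{proof}
Let \eqref{sep} hold with $\psi=\|T\cdot\|$, and put $L:=(x^*,\alpha T):\R^m\to Z$. The inequality at $-e_i$ gives $p_i:=Le_i\in P$, and the inequality at $a_j$ gives $-La_j\notin P$. As $P$ is a closed convex cone, there is $\ell_j\in P^+$ with $\ell_j(La_j)>0$. This means $\delta\ell_j(p_j)>\sum_{i\ne j}\ell_j(p_i)\ge0$. It remains to divide $\ell_j$ by $\ell_j(p_j)$.
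\end{proof}

Systems also arise from James tuples. We formulate this for functions on a set, because we will apply it both to a cone and to its dual cone.

\begin{lemma}\label{lem:rescale}
Let $m\ge2$, $\delta\in(0,1)$ and $\varepsilon:=\delta(\delta/2)^m$. Assume that $\Sigma$ is a nonempty set and that $z_1,\dots,z_{2m}$ is a $(2m,\varepsilon)$-James tuple in $\ell_\infty(\Sigma)$. Then there are points $\omega_1,\dots,\omega_m\in\Sigma$, numbers $s_1,\dots,s_m>0$ and functions $f_1,\dots,f_m$, each a positive multiple of some $1\pm z_k$, such that:
\begin{itemize}
\item[$1^\circ$] $s_if_i(\omega_i)=1$ for all $i$, and $s_jf_i(\omega_j)\le\delta$ for all $i\ne j$.
\item[$2^\circ$] $\max_k|z_k(\omega_i)-z_k(\omega_j)|>2-\delta$ for all $i\ne j$.
\end{itemize}
\end{lemma}

\begin{proof}
Each of the $2m-1$ functions $w_k:=\sum_{i\le k}z_i-\sum_{i>k}z_i$ takes a value of modulus greater than $2m-\varepsilon$. At least $m$ of these values have the same sign. After replacing all $z_i$ by $-z_i$ if necessary, we find $k_1<\dots<k_m$ and $\omega_j\in\Sigma$ with $w_{k_j}(\omega_j)>2m-\varepsilon$. Each of the $2m$ terms of this sum is at most $1$, so each exceeds $1-\varepsilon$. Therefore the functions $u_i:=1+z_{k_i}$ satisfy
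$$2-\varepsilon<u_i(\omega_j)\le2\quad\text{if }i\le j,\qquad 0\le u_i(\omega_j)<\varepsilon\quad\text{if }i>j.$$
Since $2\varepsilon\le\delta$, this gives $2^\circ$. Put $\lambda:=\delta/2$, $s_j:=\lambda^j$ and $f_i:=\lambda^{-i}u_i/u_i(\omega_i)$. Then $s_if_i(\omega_i)=1$. Because $u_i(\omega_i)>1$, we have $s_jf_i(\omega_j)\le2\lambda^{j-i}\le\delta$ for $i<j$, and $s_jf_i(\omega_j)\le\lambda^{-m}\varepsilon=\delta$ for $i>j$.
\end{proof}

The next lemma turns systems into sections. The points of a system provide the inner inclusion, and its functionals provide the outer one.

\begin{lemma}\label{lem:section}
Let $\rho\ge0$. Assume that, for all $m\ge 2$ and $\delta>0$, the set $D$ has an $(m,\delta)$-system whose points have mutual distances at least $\rho$. Then, for every convex body $Q$ and every $\varepsilon>0$, there is a $(Q,\varepsilon)$-section $\Phi$ of $D$ with $\diam\Phi(Q)\ge\rho-\varepsilon$.
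\end{lemma}

\begin{proof}
For every $\varepsilon'>0$ there is a polytope between $Q$ and $(1+\varepsilon')Q$. As $\varepsilon$ is arbitrary, we may therefore assume that $Q=\{u\in\R^n\mid g_i(u)\le1,\ i=1,\dots,m\}$ with linear functions $g_i$.

Choose $\eta\in(0,1)$ with $(1-\eta)\rho-2\eta\diam D\ge\rho-\varepsilon$, and an affine function $\theta$ on $\R^n$ with $\theta(Q)=[0,1-\eta]$. Put $\theta_i:=\sigma(1-g_i)$, where $\sigma>0$ is so small that $\sum_{i}\theta_i\le\eta$ on $Q$. Finally, choose $\delta>0$ such that
\begin{equation}\label{delta}
\delta\Big(1+|\theta(u)|+\sum_{i=1}^m|\theta_i(u)|\Big)<\sigma\varepsilon\quad\text{for all }u\in(1+\varepsilon)Q.
\end{equation}

Take an $(m+2,\delta)$-system as in the hypothesis, numbered so that $t_1\le\dots\le t_{m+2}$. Dividing all $p_i$ and multiplying all $\ell_j$ by $t_{m+1}$, we arrange that $t_{m+1}=1$. With $x:=x_{m+1}$ and $x':=x_{m+2}$ we then have
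$$t_j\le1,\qquad \ell_j(1,x)\in[0,\delta],\qquad \ell_j(1,x')\in[0,\delta]\qquad (j\le m).$$
Define
$$\Phi(u):=x+\theta(u)(x'-x)+\sum_{i=1}^m\theta_i(u)\,t_i\,(x_i-x).$$
For $u\in Q$, the coefficients $\theta(u)$ and $\theta_i(u)t_i$ are nonnegative and their sum is at most $1$. Hence $\Phi(Q)\subseteq D$. The last sum has norm at most $\eta\diam D$ on $Q$, so $\diam\Phi(Q)\ge(1-\eta)\rho-2\eta\diam D\ge\rho-\varepsilon$.

For $j\le m$ and $u\in\R^n$ we have
$$\ell_j(1,\Phi(u))=\ell_j(1,x)+\theta(u)\big[\ell_j(1,x')-\ell_j(1,x)\big]+\sum_{i=1}^m\theta_i(u)\big[\ell_j(p_i)-t_i\ell_j(1,x)\big].$$
The bracket with $i=j$ differs from $1$ by at most $\delta$, and all other brackets have modulus at most $\delta$. By \eqref{delta}, it follows that $\ell_j(1,\Phi(u))<\theta_j(u)+\sigma\varepsilon$ on $(1+\varepsilon)Q$. At a boundary point $u$ of $(1+\varepsilon)Q$ there is $j$ with $g_j(u)=1+\varepsilon$, that is, $\theta_j(u)=-\sigma\varepsilon$. Then $\ell_j(1,\Phi(u))<0$, and so $\Phi(u)\notin D$. Thus the convex set $\Phi^{-1}(D)$ contains $0$ and misses the boundary of $(1+\varepsilon)Q$. It is therefore contained in $(1+\varepsilon)Q$.
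\end{proof}

\section{A Four-Point Inequality in Banach Lattices}

We now describe an obstruction to systems of length three.

\begin{lemma}\label{lem:four}
Assume that there is $C>0$ such that
\begin{equation}\label{four}
1-y^*(x)\le C\max\{1-z^*(x),\ 1-z^*(w),\ 1-y^*(w)\}
\end{equation}
for all $x,w\in U_Y$ and $y^*,z^*\in U_{Y^*}$. Then $U_Y$ has no $(3,\delta)$-system with $\delta<1/C$.
\end{lemma}

\begin{proof}
Write a $(3,\delta)$-system as $p_i=t_i(1,x_i)$ and $\ell_j=s_j(1,-y_j^*)$, where $s_j>0$ and $y_j^*\in U_{Y^*}$. With $M_{ij}:=1-y_j^*(x_i)$ we have $\ell_j(p_i)=t_is_jM_{ij}$. Choose $k$ such that $s_k$ is maximal, and name the other two indices $i,j$ so that $t_j\ge t_i$. Each of the products $t_is_k$, $t_js_k$, $t_js_i$ is at least $t_is_i=1/M_{ii}$. Hence $M_{ik},M_{jk},M_{ji}\le\delta M_{ii}$. Applying \eqref{four} to $x=x_i$, $w=x_j$, $y^*=y_i^*$, $z^*=y_k^*$ gives $M_{ii}\le C\delta M_{ii}$, and so $\delta\ge1/C$.
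\end{proof}

A Banach lattice is $p$-convex with constant one if $\|(\sum|y_i|^p)^{1/p}\|\le(\sum\|y_i\|^p)^{1/p}$ for all finite families. It is $q$-concave with constant one if the reverse inequality holds with the exponent $q$. For the functional calculus used here, see \cite[Sec.~1.d]{LT}.

\begin{theorem}\label{th:four}
Assume that $1<p\le q<\infty$ and that the Banach lattice $Y$ is $p$-convex and $q$-concave, both with constant one. Then \eqref{four} holds with a constant $C$ that depends only on $p$ and $q$.
\end{theorem}

\begin{proof}
Put $r:=\min\{p,q/(q-1)\}>1$. Both $Y$ and $Y^*$ are $r$-convex with constant one \cite[Prop.~1.d.4 and 1.d.5]{LT}. Let $N(s,t):=((|s|^r+|t|^r)/2)^{1/r}$. There is $\kappa=\kappa(r)>0$ with
\begin{equation}\label{scalar}
N(s,t)-\frac{s+t}2\ge\kappa\,\frac{(s-t)^2}{|s|+|t|}\quad\text{for all }s,t\in\R,
\end{equation}
where $0/0:=0$. Indeed, by homogeneity we may assume $|s|+|t|=1$. On this compact set the left-hand side is positive except at $s=t=1/2$, and near that point it is asymptotic to $(r-1)(s-t)^2/4$.

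Fix $x,w,y^*,z^*$, and let $\varepsilon$ be the maximum in \eqref{four}. If $x=0$, then \eqref{four} holds for any $C\ge1$, so let $x\ne0$. By Kakutani's theorem, the ideal generated by $|x|+|w|$ can be identified with a lattice $C(\Omega)$, $\Omega$ compact. Restriction to an ideal is a lattice homomorphism $Y^*\to C(\Omega)^*$, so it commutes with the functional calculus. Write the restrictions of $y^*$ and $z^*$ as $g\,d\mu$ and $h\,d\mu$ with a finite positive measure $\mu$, and consider the functions
$$a:=hx,\qquad b:=hw,\qquad c:=gw,\qquad f:=gx.$$
Then $ac=bf$, the $\mu$-integrals of $a,b,c$ lie in $[1-\varepsilon,1]$, and
$$\int f\,d\mu=y^*(x),\qquad \int|f|\,d\mu=|y^*|(|x|)\le1.$$
The $r$-convexity of $Y$ and $Y^*$ gives
$$\int N(a,b)\,d\mu=|z^*|\big(N(x,w)\big)\le1,\qquad\int N(c,b)\,d\mu=N(y^*,z^*)(|w|)\le1.$$
Together with \eqref{scalar}, this shows that
$$\int\Theta\,d\mu\le\frac{2\varepsilon}\kappa,\qquad\text{where }\Theta:=\frac{(a-b)^2}{|a|+|b|}+\frac{(c-b)^2}{|c|+|b|}.$$

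Put $s:=\max\{|a|,|c|\}$ and $G:=\{s<2|b|\}$. On $G$ we have $f=ac/b$, and hence
$$|f-(a+c-b)|=\frac{|a-b|\,|c-b|}{|b|}\le\frac{(a-b)^2+(c-b)^2}{2|b|}\le\frac32\Theta.$$
Outside $G$ we have $\Theta\ge(s-|b|)^2/(s+|b|)\ge s/6$, and hence $|a+c-b|\le5s/2\le15\Theta$. Thus $1_Gf\ge a+c-b-15\Theta$ everywhere, and
$$\int_Gf\,d\mu\ge1-2\varepsilon-\frac{30\varepsilon}\kappa.$$
Finally, $\int_{\Omega\setminus G}|f|\,d\mu\le1-\int_Gf\,d\mu$. We conclude that
$$y^*(x)\ge2\int_Gf\,d\mu-1\ge1-\Big(4+\frac{60}\kappa\Big)\varepsilon,$$
which is \eqref{four} with $C=4+60/\kappa$.
\end{proof}

\section{Cone Separation Theorems and Universal Spaces}

\subsection{Strict Cone Separation in Locally Convex Spaces}

In the following theorem neither cone has to be convex. Its hypothesis on $Y$ will turn out to be equivalent to universality.

\begin{theorem}\label{th:sep}
Assume that $U_Y$ has an $(m,\delta)$-system for all $m\ge2$ and $\delta>0$. Let $K,A$ be nontrivial cones in a locally convex space $E$, where $A=\R_+\cdot W$ for a weakly compact set $W$ with $0\notin W$. Then the following are equivalent:
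\begin{itemize}
\item[$1^\circ$] $K^\#\ne\emptyset$ and $A\cap(-\cl\conv K)=\{0\}$.
\item[$2^\circ$] There are a continuous linear map $T:E\to Y$ of finite rank and $x^*\in E^*$ such that $\psi=\|T\cdot\|$ defines normlike-bases $B_K$ and $B_A$, condition \eqref{hull} holds, and \eqref{sep} holds with $\alpha=1$.
\item[$3^\circ$] $-K$ and $A$ are $Y$-separated.
\end{itemize}
\end{theorem}

\begin{proof}
The implication $2^\circ\Rightarrow3^\circ$ is trivial. If $3^\circ$ holds, then $x^*(k)>\alpha\psi(k)\ge0$ for $k\in K\setminus\{0\}$, so $x^*\in K^\#$. Moreover, $\{x^*+\alpha\psi\le0\}$ is a closed convex set that contains $-K$ and meets $A$ only in $0$. This gives $1^\circ$.

Assume $1^\circ$. For each $a\in W$, separating $-a$ from $\cl\conv K$ gives $h\in K^+$ with $h(a)>0$. After adding a small positive multiple of an element of $K^\#$, we have $h\in K^\#$ and still $h(a)>0$. By weak compactness there are $h_1,\dots,h_m\in K^\#$, $m\geq 2$, with $\max_jh_j>0$ on $W$. Put $\pi:=(h_1,\dots,h_m):E\to\R^m$. Then $\pi(K\setminus\{0\})\subseteq\R^m_+\setminus\{0\}$. Since $\pi(W)$ is compact, there is $\delta>0$ with
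$$\max_jc_j>\delta\sum_i|c_i|\quad\text{for all }c\in\pi(W).$$

Take an $(m,\delta)$-system for $U_Y$, and define linear maps $\xi:\R^m\to\R$ and $S:\R^m\to Y$ by $(\xi(c),Sc):=\sum_ic_ip_i$. Let $\varphi(c):=\xi(c)+\|Sc\|$. Then $\varphi(c)\le0$ if and only if $-\sum_ic_ip_i\in P$. In particular, $\varphi\le0$ on $-\R^m_+$. If $c\in\pi(W)$ and $c_j$ is its largest coordinate, then
$$\ell_j\Big(\sum_ic_ip_i\Big)\ge c_j-\delta\sum_i|c_i|>0,$$
and so $\varphi(c)>0$.

Let $\Delta:=\conv\{e_1,\dots,e_m\}$. Adding a small positive multiple of $\sum_ic_i$ to $\xi$, we obtain
$$\varphi<0\text{ on }-\Delta,\qquad\varphi>0\text{ on }\pi(W).$$
Both sets are compact, so these inequalities persist under small perturbations of $S$. By Remark \ref{rem:dim}, $Y$ is infinite-dimensional, and we may thus assume that $S$ is injective.

Put $T:=S\pi$ and $x^*:=\xi\pi$. Then \eqref{sep} holds with $\alpha=1$. The seminorm $\psi$ is positive on $(K\cup A)\setminus\{0\}$, because $\pi$ does not vanish there. By compactness and homogeneity there is $\eta>0$ with $\varphi(c)\le-\eta\|Sc\|$ on $-\R^m_+$. Hence $x^*\le-1-\eta$ on $-B_K$, whereas $x^*\ge-1$ on $B_A\cup\{0\}$. Both inequalities pass to the closed convex hulls, which proves \eqref{hull}.
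\end{proof}

\subsection{Characterization of Universal Spaces}

Let $Q_m:=[-1,1]^m$. Denote by $\lambda_m(Y)\in[1,\infty]$ the infimum of all $\lambda\geq 1$ for which there is an affine map $\Phi:\R^m\to Y$ with $Q_m\subseteq\Phi^{-1}(U_Y)\subseteq\lambda Q_m$. We can now answer the question of the Introduction.

\begin{theorem}\label{th:char}
For a Banach space $Y$ the following are equivalent:
\begin{itemize}
\item[$1^\circ$] $Y$ is universal.
\item[$2^\circ$] $U_Y$ has an $(m,\delta)$-system for all $m\ge2$ and $\delta>0$.
\item[$3^\circ$] $U_Y$ has a $(Q,\varepsilon)$-section for every convex body $Q$ and every $\varepsilon>0$.
\item[$4^\circ$] $\liminf_{m\to\infty}\log\lambda_m(Y)/\log m=0$.
\item[$5^\circ$] The order unit norms of $P$ are not uniformly superreflexive.
\end{itemize}
In particular, either $\lambda_m(Y)=1$ for all $m$, or there is $\gamma>0$ with $\lambda_m(Y)\ge m^\gamma$ for all large $m$.
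\end{theorem}

\begin{proof}
Lemma \ref{lem:test} gives $1^\circ\Rightarrow2^\circ$. In $\R^n$, a closed, pointed, convex cone $K$ satisfies $K^\#\ne\emptyset$, and a nontrivial closed cone is generated by its compact intersection with the unit sphere. So Theorem \ref{th:sep} gives $2^\circ\Rightarrow1^\circ$. Lemma \ref{lem:section} with $\rho=0$ gives $2^\circ\Rightarrow3^\circ$. If $3^\circ$ holds, then $\lambda_m(Y)=1$ for all $m$, which gives $4^\circ$.

\medskip
$4^\circ\Rightarrow5^\circ$. Define
$$\Lambda_m:=\inf\Big\{\max_{\pm}\psi_v\Big(\sum_{i=1}^m\pm z_i\Big)\ \Big|\ v\in\inte P,\ z_i\in Z,\ \psi_v(z_i)\ge1\text{ for all }i\Big\}.$$
By the triangle inequality, $1\le\Lambda_m\le\Lambda_{m+1}$.

We claim that $\Lambda_m\le\lambda_m(Y)$. Let $Q_m\subseteq\Phi^{-1}(U_Y)\subseteq\lambda Q_m$ and $\lambda'>\lambda$. Since $\|\Phi(\lambda'e_i)\|>1$, there is $\beta\in(0,1)$ with $\|\beta\Phi(\lambda'e_i)\|>1$ for all $i$. Put
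$$v:=(1,\beta\Phi(0))\in\inte P,\qquad z_i:=\big(0,\beta\Phi(\lambda'e_i)-\beta\Phi(0)\big).$$
Then $v+z_i\notin P$, so $\psi_v(z_i)>1$. For every choice of signs, $v+\frac1{\lambda'}\sum\pm z_i=(1,\beta\Phi(\sum\pm e_i))\in P$. Hence $\psi_v(\sum\pm z_i)\le\lambda'$, and the claim follows.

Next, $\Lambda_{mk}\ge\Lambda_m\Lambda_k$. To see this, split $mk$ vectors with $\psi_v\ge1$ into $m$ blocks of length $k$. Each block has a signed sum with $\psi_v\ge\Lambda_k$, and these $m$ sums have a signed sum with $\psi_v\ge\Lambda_m\Lambda_k$. If $\Lambda_k>1$ for some $k\ge2$, we would get $\lambda_m(Y)\ge\Lambda_k^{\lfloor\log m/\log k\rfloor}$ for all $m$, contrary to $4^\circ$. Thus $\Lambda_m=1$ for all $m$.

For each $m$, choose $v_m$ and $z_1,\dots,z_m$ with $\psi_{v_m}(z_i)\ge1$ and $\max_\pm\psi_{v_m}(\sum\pm z_i)\le3/2$. Then
$$\tfrac12\|u\|_\infty\le\psi_{v_m}\Big(\sum_iu_iz_i\Big)\le\tfrac32\|u\|_\infty\quad\text{for all }u\in\R^m.$$
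The upper bound follows by convexity. The lower bound follows from the upper one and the identity $2u_jz_j=\sum_iu_iz_i+(u_jz_j-\sum_{i\ne j}u_iz_i)$, where $|u_j|=\|u\|_\infty$. So an ultraproduct of the spaces $(Z,\psi_{v_m})$ contains an isomorphic copy of $c_0$, and it is not reflexive.

\medskip
$5^\circ\Rightarrow2^\circ$. Let $m\ge2$ and $\delta\in(0,1)$, and let $\varepsilon$ be as in Lemma \ref{lem:rescale}. By Theorem \ref{th:James} and Remark \ref{rem:James}, some space $(Z,\psi_v)$ contains a $(2m,\varepsilon)$-James tuple $z_1,\dots,z_{2m}$. By \eqref{states}, this space embeds isometrically into $\ell_\infty(\Sigma_v)$, and the functions $1\pm z_k$ correspond to the elements $v\pm z_k\in P$. Lemma \ref{lem:rescale} now yields $p_i:=f_i\in P$ and $\ell_j:=s_j\omega_j\in P^+$, which form an $(m,\delta)$-system.
\end{proof}

\begin{corollary}\label{cor:dual}
$Y$ is universal if and only if $Y^*$ is universal.
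\end{corollary}

\begin{proof}
Since $P^+=P_{U_{Y^*}}$, exchanging the $p_i$ and the $\ell_i$ turns a system for $U_Y$ into a system for $U_{Y^*}$. Conversely, the functionals of an $(m,\delta)$-system for $U_{Y^*}$ lie in $P_{U_{Y^{**}}}$, in which $P$ is weak$^*$ dense by Goldstine's theorem. Approximating them by elements of $P$ and normalizing, we get an $(m,2\delta)$-system for $U_Y$.
\end{proof}

\subsection{Nonreflexive Spaces}

The order unit $v=(1,0)$ gives $\psi_v(t,y)=|t|+\|y\|$. Hence condition $5^\circ$ of Theorem \ref{th:char} holds as soon as $Y$ is not superreflexive. In this case the sections can even be chosen with almost the largest possible diameter, and this property has a converse.

\begin{theorem}\label{th:super}
For a Banach space $Y$ the following are equivalent:
\begin{itemize}
\item[$1^\circ$] $Y$ is not superreflexive.
\item[$2^\circ$] For every equivalent norm on $Y$, every convex body $Q$ and every $\varepsilon>0$, the unit ball has a $(Q,\varepsilon)$-section $\Phi$ with $\diam\Phi(Q)\ge2-\varepsilon$ in that norm.
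\end{itemize}
If they hold, in particular if $Y$ is not reflexive, then $Y$ is universal under every equivalent norm.
\end{theorem}

\begin{proof}
Assume $1^\circ$ and fix any equivalent norm. Then $Y^*$ is not superreflexive, so it contains James tuples for all parameters (Remark \ref{rem:James}). Regard $Y^*$ as a subspace of $\ell_\infty(U_Y)$ and apply Lemma \ref{lem:rescale} with $\Sigma=U_Y$. The functions $f_i$ are continuous, affine and nonnegative on $U_Y$, so they define elements $\ell_i\in P^+$. Together with $p_j:=s_j(1,\omega_j)$ they form an $(m,\delta)$-system whose points have mutual distances greater than $2-\delta$. As $\delta$ may be decreased, Lemma \ref{lem:section} applies with every $\rho<2$. This proves $2^\circ$, and Theorem \ref{th:char} gives universality.

Now let $Y$ be superreflexive, and choose an equivalent uniformly convex norm. There is $\eta\in(0,1)$ such that $\|(x+y)/2\|\le1-\eta$ whenever $x,y\in U_Y$ and $\|x-y\|\ge1/2$. Put $\varepsilon:=\eta/4$, and suppose that $\Phi$ is a $(Q_2,\varepsilon)$-section with $\diam\Phi(Q_2)\ge1$. Some edge of the square $Q_2$ has an image of length at least $1/2$. Its midpoint $u$ satisfies
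$$\|\Phi((1+2\varepsilon)u)\|\le\|\Phi(u)\|+2\varepsilon\|\Phi(u)-\Phi(0)\|\le1-\eta+4\varepsilon=1.$$
But $(1+2\varepsilon)u\notin(1+\varepsilon)Q_2$, a contradiction. So $2^\circ$ fails.
\end{proof}

Neither symmetry nor interior points are needed for the existence of the sections.

\begin{theorem}\label{th:wc}
Assume that $D$ is a bounded, closed, convex subset of a Banach space $Y$ and that $D$ is not weakly compact. Then $D$ has a $(Q,\varepsilon)$-section for every convex body $Q$ and every $\varepsilon>0$.
\end{theorem}

\begin{proof}
The operator $\ell_1(D)\to Y$, $(c_x)\mapsto\sum_xc_xx$, is not weakly compact, since the image of the unit ball contains $D$. By Gantmacher's theorem, neither is its adjoint, which is the restriction map $R:Y^*\to\ell_\infty(D)$. Hence the closure of $R(Y^*)$ is not reflexive, and $R(Y^*)$ contains James tuples for all parameters. As in the previous proof, Lemma \ref{lem:rescale} with $\Sigma=D$ yields $(m,\delta)$-systems for $D$ for all $m$ and $\delta$. Now apply Lemma \ref{lem:section} with $\rho=0$.
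\end{proof}

\subsection{Banach Lattices and Classical Spaces}

For lattices, the behaviour under renorming is already decided by cones in $\R^3$.

\begin{theorem}\label{th:lattice}
For a Banach lattice $Y$ the following are equivalent:
\begin{itemize}
\item[$1^\circ$] $Y$ is not superreflexive.
\item[$2^\circ$] $Y$ is universal under every equivalent norm.
\item[$3^\circ$] Under every equivalent norm, $-\R^3_+$ and $A_{3,\delta}$ are $Y$-separated for all $\delta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{th:super} gives $1^\circ\Rightarrow2^\circ$, and $2^\circ\Rightarrow3^\circ$ holds by definition. A superreflexive Banach lattice is $p$-convex and $q$-concave for some $1<p\le q<\infty$ \cite[Sec.~1.f]{LT}, and it has an equivalent lattice norm for which both constants equal one \cite[Prop.~1.d.8]{LT}. For this norm, Theorem \ref{th:four} and Lemmas \ref{lem:four} and \ref{lem:test} show that $-\R^3_+$ and $A_{3,\delta}$ are not $Y$-separated when $\delta<1/C$. Hence $3^\circ\Rightarrow1^\circ$.
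\end{proof}

\begin{corollary}\label{cor:Lp}
Let $1\le p\le\infty$, and let $Y$ be an infinite-dimensional space $L_p(\mu)$ or the Schatten class $S_p$ over $\ell_2$, with the usual norm. Then $Y$ is universal if and only if $p\in\{1,\infty\}$. For the other values of $p$, there is $\delta=\delta(p)>0$ such that $-\R^3_+$ and $A_{3,\delta}$ are not $Y$-separated.
\end{corollary}

\begin{proof}
For $p\in\{1,\infty\}$ the space is not reflexive. For $1<p<\infty$, every $L_p$-space satisfies \eqref{four} with a constant depending only on $p$, by Theorem \ref{th:four}. Inequality \eqref{four} involves only the restrictions of $y^*$ and $z^*$ to the span of $x$ and $w$. Every two-dimensional real subspace of $S_p$ is isometric to a subspace of an $L_p$-space, by a theorem of Hein\"avaara \cite[Cor.~1.5]{Hei}. By the Hahn-Banach theorem, $S_p$ therefore satisfies \eqref{four} as well. Lemmas \ref{lem:four} and \ref{lem:test} finish the proof.
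\end{proof}

For a single norm, one has to look at all order units in Theorem \ref{th:char}, and not only at $v=(1,0)$. This is shown by the last example.

\begin{example}
For $\eta>0$, let $Y$ be $\ell_2$ with the equivalent norm $\|y\|_2+\eta\|y\|_\infty$. Then $U_{Y^*}=U_{\ell_2}+\eta U_{\ell_1}$. The face of this ball exposed by $y=e_1+\dots+e_m$ is the simplex $y/\sqrt m+\eta\conv\{e_1,\dots,e_m\}$. An exposed face is an affine section, and every polytope is affinely equivalent to a section of a simplex. Hence $Y^*$ satisfies condition $3^\circ$ of Theorem \ref{th:char}, and $Y$ is universal by Corollary \ref{cor:dual}. For $\eta=0$ it is not universal, by Corollary \ref{cor:Lp}.
\end{example}

\section{Conclusions}

The seminorm in the separation theorems of \cite{GKT} need not be constructed anew for each pair of cones. In the setting of Theorem \ref{th:sep}, any one norm of any nonreflexive Banach space, composed with a linear map of finite rank, does everything that continuous seminorms can do. Theorem \ref{th:char} describes exactly which norms have this property. Read in the opposite direction, Theorems \ref{th:super} and \ref{th:wc} are compactness criteria. If the sections of a bounded, closed, convex set fail to approximate even one convex body, then the set is weakly compact. If the set is the unit ball, then the space is superreflexive.

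We have not decided whether every superreflexive space has an equivalent norm that is not universal. Theorem \ref{th:lattice} proves this for Banach lattices. For general spaces, Theorem \ref{th:super} proves the corresponding statement only for sections of large diameter.

\end{document}
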